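# A Short Proof of the Longest-Path Guarantee for GameTime

Claude

*Autonomous unpublished manuscript*

The GameTime algorithm of Seshia and Rakhlin looks for the longest path of a program by timing a few basis paths in an adversarial environment. Their main theorem states that it succeeds with high probability whenever one path leads the others by a sufficient margin. We prove this theorem without estimating the length of any path. There are at most $2^b$ paths when there are $b$ basis paths, and each wrong path is ruled out by one use of the arithmetic-geometric mean inequality and one use of Markov's inequality. The proof applies to the original algorithm against an adaptive adversary. It also gives a stronger result: a quarter of the original number of tests is enough, and the number of edges and the norm bound on the perturbations drop out.

## 1. INTRODUCTION

The running time of embedded software depends on hardware that is often too complicated to model, and a program may have too many paths to measure them all. Seshia and Rakhlin [2010], cited below as SR, address both difficulties with GameTime. Their algorithm times randomly chosen members of a set of $b$ basis paths and extrapolates linearly to the rest. Their main theorem (SR Theorem 4.4, with SR Theorem 4.2 as its unperturbed version) shows that, under a margin assumption, polynomially many tests identify the longest path.

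The original argument has four stages. It first controls a martingale at each vertex of a cube of coefficient vectors and extends the bound to the whole cube. It then controls a second family of martingales, for the perturbations. From these bounds it derives inclusions between true and estimated sets of nearly longest paths. Finally, it uses the margin to shrink those sets to one path.

We give a direct proof, which rests on three observations.

- *There are few paths.* A space of dimension $b$ contains at most $2^b$ binary vectors. A union bound over the paths therefore costs no more than one over the cube, and the cube can be discarded.

- *Only comparisons matter.* A wrong path is returned only if its estimated lead over the longest path is nonnegative. This lead involves only the measurements actually taken. The second family of martingales and the sets of nearly longest paths are thus unnecessary.

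- *The lead drifts downward in every round.* We need only its sign at the end, and a product of linear factors bounds the probability of the wrong sign. There is no centering, variance calculation or appeal to a concentration theorem.

Section 2 credits the earlier work behind these observations, and Section 3 defines the game. The proof occupies Sections 4.1 and 4.2. Section 4.3, which the main theorem does not use, recovers the SR estimates for all path lengths. Section 5 concludes.

## 2. BACKGROUND AND RELATED WORK

### 2.1 Estimating Execution Time

The algorithm first appeared in [Seshia and Rakhlin 2008]. The model, the estimator and the calculation of its conditional mean are taken from SR, and we know of no proof of their theorem other than theirs. Bundala and Seshia [2015] use integer programming to extract more accurate predictions from the same measurements. They treat the perturbation as a bounded deterministic error, whereas the theorem considered here concerns a repeated, randomized game.

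### 2.2 Learning Theory

In bandit terminology, our problem is best-arm identification. Comparing each competitor with the best arm and taking a union bound is standard in that field, and we borrow this outline.

The closest results are those of Abbasi-Yadkori et al. [2018] for uniform sampling of unrelated arms and of Xiong et al. [2023, Theorem 1] for linear bandits sampled from a G-optimal design. Both rely on variance bounds and Bernstein's inequality. Maynard-Zhang et al. [2026] restrict the comparisons to adjacent arms and prove a sub-Gaussian bound for a least-squares estimator. These results take the adversary's sequence to be fixed in advance and have no biased perturbation.

Zierahn et al. [2026] allow history-dependent shifts of the means of unrelated arms. They base a stopping rule on an exponential supermartingale for each pair of arms, which is close in spirit to the product used here.

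### 2.3 Miscellaneous

The bound on binary vectors in a subspace is commonly attributed to Odlyzko [1988]. Barycentric spanners are due to Awerbuch and Kleinberg [2004].

Our product is the wealth of a gambler who stakes a fixed fraction in each round [Kelly 1956]. Bounding such a product from both sides is familiar from the analysis of multiplicative weights [Littlestone and Warmuth 1994], and the resulting tail bound is a case of that of Hoeffding [1963]. None of these tools is new. Our contribution is to show that together they replace the four stages of the original proof.

## 3. THEORETICAL FORMULATION AND OVERVIEW

### 3.1 Theoretical Formulation

Let $\mathcal P\subseteq\{0,1\}^m$ consist of the edge-incidence vectors of the source-sink paths in a directed acyclic graph with $m$ edges. Let $b\le m$ be the dimension of its span. We assume $|\mathcal P|\ge2$, since otherwise there is nothing to identify.

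In round $t=1,2,\dots$, the adversary uses the history to choose weights $w_t\in\mathbb R^m$ and to draw a random perturbation $\pi_t(x)\in\mathbb R^m$ for each path $x$. The length of $x$ in that round is
$$L_t(x)=x^{\mathsf T}\bigl(w_t+\pi_t(x)\bigr).$$
The player selects one path, using fresh random bits independent of these choices, and sees only its length. As SR observe, this covers an adversary who chooses the perturbation after seeing the path, because a reply to every path can be drawn in advance.

Let $\mathcal F_t$ be the $\sigma$-field generated by the first $t-1$ rounds and $w_t$. Write $\mathbb E_t$ for expectation given $\mathcal F_t$. The model has parameters $M>0$ and $\mu_{\max},N\ge0$ such that, almost surely, for every round $t$, path $x$ and basis path $b_i$ (Section 4.1),
$$|L_t(b_i)|\le M,\qquad \bigl|\mathbb E_t[x^{\mathsf T}\pi_t(x)]\bigr|\le\mu_{\max},\qquad \|\pi_t(x)\|_1\le N. \tag{1}$$
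The *simplified model* is the case of zero perturbations, with $\mu_{\max}=N=0$. Throughout, $0<\delta<1$.

### 3.2 Overview of Our Approach

Take a program with two consecutive branches. Let $x_1,x_2,x_3,x_4$ be its left-left, right-right, left-right and right-left paths. The first three form a basis, and $x_4=x_1+x_2-x_3$.

Suppose that $x_4$ is the longest path, and consider the competitor $x_1$. Since $x_1-x_4=x_3-x_2$, a measurement $\ell$ changes the estimated lead of $x_1$ by $0$, $-3\ell$ or $3\ell$, according to whether $x_1$, $x_2$ or $x_3$ was tested. Without perturbations, the expected change is the length of $x_1$ minus that of $x_4$, which is negative. The algorithm can return $x_1$ only if this downward-drifting walk finishes at or above zero. We apply the same reasoning to every competitor.

## 4. ALGORITHM AND THEORETICAL RESULTS

### 4.1 The Spanner and the Algorithm

A *2-barycentric spanner* is a basis $b_1,\dots,b_b\in\mathcal P$ of the span of $\mathcal P$ in which every path has coefficients in $[-2,2]$. One exists by Cramer's rule: take a basis of paths spanning the largest volume. Let $B$ be the matrix with rows $b_i^{\mathsf T}$, and put $B^+=B^{\mathsf T}(BB^{\mathsf T})^{-1}$, so that $BB^+=I_b$.

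---

**Algorithm 1** GameTime (SR Algorithms 2 and 3)

1. Fix a 2-barycentric spanner $b_1,\dots,b_b$.
2. For $t=1,\dots,\tau$, draw $i_t$ uniformly from $\{1,\dots,b\}$, observe $\ell_t=L_t(b_{i_t})$, and set $\tilde w_t=b\,\ell_t\,B^+\mathbf e_{i_t}$, where $\mathbf e_i$ is the $i$th unit vector.
3. Return any $x^*_\tau\in\mathcal P$ maximizing $x^{\mathsf T}\sum_{t=1}^\tau\tilde w_t$.

---

We first count the paths.

**Lemma 4.1** (Odlyzko). $|\mathcal P|\le2^b$.

*Proof.* Choose $b$ linearly independent columns of $B$. The entries of $x^{\mathsf T}=a^{\mathsf T}B$ in those columns determine $a$, and hence $x$. For a path, each of these entries is $0$ or $1$. □

Next we evaluate the estimator. For $y=\sum_i a_ib_i$, the identity $BB^+=I_b$ gives $y^{\mathsf T}\tilde w_t=b\,a_{i_t}\ell_t$. Averaging over $i_t$,
$$\mathbb E_t[y^{\mathsf T}\tilde w_t]=\sum_i a_i\,\mathbb E_tL_t(b_i)=y^{\mathsf T}w_t+\sum_i a_i\,\mathbb E_t[b_i^{\mathsf T}\pi_t(b_i)].$$
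Thus (1) implies
$$|y^{\mathsf T}\tilde w_t|\le bM\|a\|_\infty,\qquad \bigl|\mathbb E_t[y^{\mathsf T}\tilde w_t]-y^{\mathsf T}w_t\bigr|\le b\mu_{\max}\|a\|_\infty. \tag{2}$$

### 4.2 Analysis under the Margin Assumption

The hypothesis is SR Assumption 4.1.

**Assumption 4.1.** *For some fixed $x^*\in\mathcal P$, almost surely $(x^*-x)^{\mathsf T}w_t>\rho$ for all rounds $t$ and all paths $x\ne x^*$.*

**Theorem 4.1.** *Let Assumption 4.1 hold with $\rho>4b\mu_{\max}$, and put $\gamma=(\rho-4b\mu_{\max})/(4bM)$. Then*
$$\Pr(x^*_\tau\ne x^*)\le2^b(1-\gamma^2)^{\tau/2}.$$
*In particular, this probability is at most $\delta$ when $\tau\ge2\gamma^{-2}\ln(2^b/\delta)$.*

*Proof.* Fix a path $x\ne x^*$ and set
$$Z_t=\frac{(x-x^*)^{\mathsf T}\tilde w_t}{4bM},\qquad S=\sum_{t=1}^\tau Z_t,\qquad W=\prod_{t=1}^\tau(1+\gamma Z_t).$$
The coefficients of $x-x^*$ lie in $[-4,4]$, so (2) and the margin give $|Z_t|\le1$ and $\mathbb E_tZ_t<-\gamma$. In particular, $\gamma<1$. Each factor of $W$ is therefore positive and has conditional mean at most $1-\gamma^2$. Conditioning on one round at a time, starting from the last,
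$$\mathbb EW\le(1-\gamma^2)^\tau.$$

The factor $1+\gamma Z_t$ is the average of $1+\gamma$ and $1-\gamma$ with weights $(1+Z_t)/2$ and $(1-Z_t)/2$. By the weighted arithmetic-geometric mean inequality,
$$W\ge(1+\gamma)^{(\tau+S)/2}(1-\gamma)^{(\tau-S)/2}. \tag{3}$$
If the algorithm returns $x$, then $S\ge0$, and so $W\ge(1-\gamma^2)^{\tau/2}$. By Markov's inequality, this has probability at most $(1-\gamma^2)^{\tau/2}$. Now sum over the at most $2^b$ choices of $x$. The last claim follows from $1-\gamma^2\le e^{-\gamma^2}$. □

#### Recovering the Original Statements

It remains to compare constants. SR write their margin assumption in terms of $w_t$, but introduce their Theorem 4.4 by discussing perturbed lengths. We cover both readings.

**Corollary 4.1** (SR Theorems 4.4 and 4.2). *Let $\Delta=\rho-(4b+2)\mu_{\max}>0$. Suppose that either*

*(a) Assumption 4.1 holds, or*

*(b) for some fixed $x^*\in\mathcal P$, almost surely $L_t(x^*)-L_t(x)>\rho$ for all $t$ and all $x\ne x^*$.*

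*Put $c=2b(2M+\mu_{\max})$ and $d=N+\mu_{\max}$. Then $\Pr(x^*_\tau=x^*)\ge1-\delta$ whenever*
$$\tau\ge8\Delta^{-2}\Bigl(c^2\bigl(b+\ln(4/\delta)\bigr)+d^2\bigl(m+\ln(4/\delta)\bigr)\Bigr). \tag{4}$$
*In the simplified model, $\tau\ge(8bM)^2\rho^{-2}\bigl(2b+2\ln(2/\delta)\bigr)$ suffices. Both thresholds may be divided by four.*

*Proof.* In either case, Assumption 4.1 holds with margin $\rho-2\mu_{\max}$. For (b), this follows by applying $\mathbb E_t$ and using (1). Theorem 4.1 thus applies with $\gamma=\Delta/(4bM)$. Since $c\ge4bM$, both thresholds are at least $8\gamma^{-2}\ln(2^b/\delta)$. □

We add three remarks on the statement.

First, under (b), or in the simplified model, $x^*$ also maximizes $\max_{t\le\tau}L_t(x)$, so it is the worst-case path. Under (a) alone this can fail. Take two parallel edges with weights $3$ and $2$, and perturb the second by an independent, uniformly random $\pm2$ in each round. Then $\mu_{\max}=0$, and the algorithm returns the first edge with probability tending to one. The second edge nevertheless attains the larger length $4$ with probability $1-2^{-\tau}$.

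Second, we have followed SR in regarding $x^*$ as fixed, but (4) suffices even if $x^*$ depends on the run. It is determined by the first round, so we may condition on $\mathcal F_2$. Repeat the proof of Theorem 4.1 with $\gamma=\Delta/(8bM)\le1/2$, bounding the first factor of $W$ by $1+\gamma$. The failure probability is at most
$$\frac{2^b(1-\gamma^2)^{\tau/2}}{1-\gamma}\le2^{b+1}e^{-\tau\gamma^2/2},$$
which is less than $\delta$ under (4).

Third, SR leave the deduction of their Theorem 4.4 to the reader. Substituting directly from their Lemma 4.4 gives the threshold
$$8\Delta^{-2}\Bigl(c\sqrt{b+\ln(4/\delta)}+d\sqrt{m+\ln(4/\delta)}\Bigr)^2,$$
which exceeds (4) by a cross term. Corollary 4.1 establishes the threshold as printed.

### 4.3 Estimating All Path Lengths

SR also estimate the average length of every path, with no margin assumption. Lemma 4.1 shortens this argument as well, since one martingale per path can carry both sources of error.

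**Theorem 4.2.** *Let $K=4bM+N+\mu_{\max}$. With probability at least $1-\delta$, every $x\in\mathcal P$ satisfies*
$$\left|\frac1\tau\sum_{t=1}^\tau\bigl(x^{\mathsf T}\tilde w_t-L_t(x)\bigr)\right|\le\xi:=(2b+1)\mu_{\max}+K\sqrt{\frac{2\ln(2^{b+1}/\delta)}{\tau}}.$$

*Proof.* Fix $x$, and let $D_t=x^{\mathsf T}\tilde w_t-x^{\mathsf T}w_t-x^{\mathsf T}\pi_t(x)$. By (1) and (2), $|\mathbb E_tD_t|\le(2b+1)\mu_{\max}$. The three terms of $D_t$ differ from their conditional means by at most $4bM$, $0$ and $N+\mu_{\max}$, respectively. Hence $|D_t-\mathbb E_tD_t|\le K$.

Apply Lemma A.1 to $\pm(D_t-\mathbb E_tD_t)/K$ with $\gamma=\sqrt{2\ln(2^{b+1}/\delta)/\tau}$. The claimed bound fails for $x$ with probability at most $\delta/2^b$, and Lemma 4.1 finishes the proof. □

Since $K\le c+d$ and $b\le m$, this implies SR Lemma 4.3. In the simplified model $K=4bM$, and it implies SR Lemma 4.1.

On the same event, the gap between any path's average length and the maximum changes by at most $2\xi$ when true lengths are replaced by estimates. A path that is within $\varepsilon$ of the longest in either sense is therefore within $\varepsilon+2\xi$ in the other. These are the inclusions of SR Lemmas 4.2 and 4.4.

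## 5. CONCLUSIONS

The longest-path guarantee for GameTime follows from a count of the paths and the downward drift of each competitor's estimated lead. Under Assumption 4.1 with $\rho>4b\mu_{\max}$, the algorithm succeeds with probability at least $1-\delta$ once
$$\tau\ge\frac{32\,b^2M^2\bigl(b\ln2+\ln(1/\delta)\bigr)}{(\rho-4b\mu_{\max})^2}.$$
The proof uses nothing about the graph except that paths are binary vectors. It therefore applies unchanged to the feasible paths of a program, or to any other family of subsets of a finite set.

## A. AZUMA-HOEFFDING INEQUALITY

Only Section 4.3 uses the following classical bound [Hoeffding 1963; Azuma 1967]. It follows from the same product.

**Lemma A.1.** *Let $Z_t$ be $\mathcal F_{t+1}$-measurable, with $|Z_t|\le1$ and $\mathbb E_tZ_t=0$, and put $S=\sum_{t=1}^\tau Z_t$. Then $\Pr(S>\gamma\tau)\le e^{-\tau\gamma^2/2}$ for every $\gamma>0$.*

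*Proof.* We may assume $\gamma<1$, since $S\le\tau$. The positive variable $W=\prod_{t=1}^\tau(1+\gamma Z_t)$ has mean $1$. It satisfies (3), whose derivation used only $|Z_t|\le1$ and $0<\gamma<1$. Hence $S>\gamma\tau$ implies $W\ge e^{\tau f(\gamma)}$, where
$$f(u)=\tfrac12\bigl[(1+u)\ln(1+u)+(1-u)\ln(1-u)\bigr].$$
Since $f(0)=f'(0)=0$ and $f''(u)=1/(1-u^2)\ge1$ on $[0,1)$, we have $f(\gamma)\ge\gamma^2/2$. Markov's inequality gives the result. □
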